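\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EX}{\mathit{EX}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dev}[1]{\left\langle #1\right\rangle}

\title{Sybil-Resilient Justice in Currency Networks\\ via Portfolio Minting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a currency network, overlapping communities issue their own currencies and every agent mints one coin per time step. Whether this basic income is just depends on the exchange rates, which sybils can manipulate. We introduce \emph{portfolio minting}, in which an agent mints each of its currencies with probability equal to that currency's share of its portfolio. We assume that honest agents have smooth homothetic preferences with two-sided curvature bounds, that those outside corrupt communities run no persistent payment deficit, and that the market reaches equilibrium infinitely often. An adversary controls a set $Z$ of agents and corrupt communities, and may create unlimited identities and coins in the latter. Our main theorem states that the long-run deviation from 1:1 of the rate between currencies $i$ and $j$, on a truncated logarithmic scale, is almost surely $O\big(\sqrt{R(i,j)/R(i,Z)}\big)$, where $R$ is effective resistance in the membership graph. The constant depends only on the curvature bounds. For Cobb--Douglas preferences the square root can be removed, and the bound is then tight. Under the same assumptions, every finite connected sybil-free network is asymptotically just, pairwise justice survives unbounded sybil-free growth into a recurrent graph, and on expanders each attack edge distorts the shares of only a bounded number of honest agents. No such resistance bound holds for myopic minting.
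\end{abstract}

\section{Introduction}

A currency that pays every person the same income must know who is a person. A small community can know this, but a global one cannot be sure of it. Shahaf, Shapiro and Talmon~\cite{sst} therefore proposed building a large currency out of small ones. Each community runs its own currency, agents with several memberships link the communities into a \emph{currency network}, and every agent mints a single coin per time step. If all exchange rates tend to 1:1, then all agents receive the same share of the value created. They call this \emph{asymptotic justice}, and prove it for two communities of agents who myopically mint the most valuable coin. Their theorem assumes that the relative value of the two currencies converges to a limit in an interval determined by the overlap of the communities.

A large network, however, will contain communities that are careless or fraudulent. Their fake identities, or \emph{sybils}, take part in the same market as everybody else. They can move exchange rates far from their own communities, and so create inequality among honest agents who have never dealt with them. The analysis of sybil resilience is deferred in~\cite{sst}, which names the combination of joint egalitarian minting with sybil-resilient growth as its most important open direction.

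We show that a single local minting rule addresses justice, sybils and growth together. Under \emph{portfolio minting}, an agent that keeps a third of its wealth in some currency mints that currency with probability one third. The rule needs no knowledge of the network and makes no attempt to detect sybils. Our guarantees hold under the following conditions:
\begin{enumerate}
\item Honest agents have fixed \emph{regular} preferences, that is, smooth homothetic preferences with bounded curvature. Currencies may be substitutes or complements.
\item Honest agents outside corrupt communities may trade on any terms, but do not run a persistent deficit.
\item The honest agents are in market equilibrium infinitely often.
\end{enumerate}
Prices are not assumed to converge. The adversary may run whole communities with unlimited minting, and may also control up to half of the members of any other community.

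Regard every membership of an agent in a community as a unit resistor. Let $Z$ consist of the agents and communities that the adversary controls, and let $R$ denote effective resistance. Our main result, Theorem~\ref{thm:main}, is that the exchange rates almost surely satisfy
\[
\limsup_{t\to\infty}\ \min\{1,|\log \EX_{ij}(t)|\}\ \le\ K\sqrt{\frac{R(i,j)}{R(i,Z)}}\ ,
\]
where $K$ depends only on the curvature bounds. Thus two currencies trade almost at par whenever they are electrically much closer to each other than to the adversary. For Cobb--Douglas preferences, Theorem~\ref{thm:cd} removes the square root, which is optimal. Under the three conditions we obtain the following.

\begin{itemize}
\item \textbf{Distributive justice:} Every finite connected sybil-free network is asymptotically just. It may have any number of communities, and a single common member suffices to link two of them.

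\item \textbf{Sybil resilience:} Suppose the honest part of the network has spectral gap $\lambda$ and is joined to $Z$ by $|\partial Z|$ memberships. At every late time, all but $O(|\partial Z|/(\lambda\delta^2))$ honest agents have received within a factor $e^{\delta}$ of the median share, for $0<\delta\le1$. The number of sybils in the corrupt communities plays no role.

\item \textbf{Grassroots growth:} A sybil-free network may grow forever. If its limit is a recurrent graph, such as a planar grid of communities, then any two agents receive asymptotically equal shares.
\end{itemize}

The choice of rule matters. Under myopic minting, arbitrarily remote sybils can sustain an arbitrarily large exchange rate between two adjacent honest communities (Example~\ref{ex:myopic}).

\subsection{Organization}

Section~\ref{sec:model} defines currency networks with an adversary. Section~\ref{sec:rule} introduces portfolio minting and proves a local estimate for its dynamics. Section~\ref{sec:justice} derives the resistance bounds and their consequences, and ends with examples. Section~\ref{sec:outlook} discusses what remains open.

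\subsection{Related Work}

The model, the notion of justice and preference-based exchange rates come from~\cite{sst}, which is the closest work. Its theorem allows more general preferences and payments than ours, but takes the limiting behaviour of prices as a hypothesis, and has two communities and no adversary. The economics of a single basic-income currency is studied in~\cite{popcoin}, and Shapiro~\cite{grassroots} develops grassroots currencies based on mutual credit.

Graph-based sybil defenses bound the number of sybils admitted in terms of attack edges or conductance~\cite{sybillimit,poupko}. Sybil-tolerant systems limit what sybils can do once admitted, typically through cuts in a credit network; see~\cite{viswanath}. Our guarantee is of the second kind, but concerns harm transmitted through market prices.

Portfolio minting is a relative of proportional response dynamics~\cite{wuzhang,zhang,bdr}. Our minting probabilities are exactly the bids in the generalized proportional response rule of Cheung, Cole and Tao~\cite{cct}, who prove convergence for gross substitutes. In our setting the bids accumulate as coins, trade is interleaved with the updates, and part of the market is adversarial, so there need not be a limit at all. Kakade et al.~\cite{kakade} approximate static equilibrium prices in graphical economies from local information. Rabani and Schulman~\cite{laplace} relate price dynamics near equilibrium to a market Laplacian.

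Our potential is a weighted form of Eisenberg's objective~\cite{eisenberg}. Weighting by the square of a cutoff function is borrowed from elliptic equations, in particular from Moser's logarithmic estimate~\cite{moser}. Our curvature condition is relative smoothness and strong concavity~\cite{lfn} with respect to the logarithm. For electrical networks we refer to~\cite{lp}.

\section{Currency Networks with Sybils}\label{sec:model}

\subsection{Histories and the Adversary}

A currency network consists of communities $V^1,\dots,V^k$, each with its own currency. We write $I(v)=\{i:v\in V^i\}$. As in~\cite{sst}, only members of a community can hold its coins. As in the exchange economy used there, coins are divisible.

\begin{definition}[History]
At time $t=1,2,\dots$, agent $v$ holds $b_{vi}(t)\ge0$ coins of each currency $i\in I(v)$. The \emph{volume} of currency $i$ is $c_i(t)=\sum_v b_{vi}(t)$, and the \emph{diluted portfolio} of $v$ is $x_v(t)=(b_{vi}(t)/c_i(t))_{i\in I(v)}$. Step $t$ has two phases.
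\begin{itemize}
\item \emph{Minting:} each $v$ adds $m_{vi}(t)\ge0$ new coins to its balance in currency $i$. We write $\tilde x_v(t)$ for the resulting diluted portfolio.
\item \emph{Trade:} the coins of each currency are reallocated among its members, giving $b(t+1)$.
\end{itemize}
\end{definition}

\begin{definition}[Adversary]
Every agent is either \emph{honest} or \emph{faulty}, and every community is either \emph{clean} or \emph{corrupt}. The set $H$ of honest agents is finite. Their memberships are fixed, and they hold a positive amount of each of their currencies at all times. Put $H^i=H\cap V^i$ and $n_i=|H^i|$.
\begin{itemize}
\item A clean community $i$ has a fixed set of $f_i\le n_i$ faulty members, each of whom mints at most one coin of currency $i$ per step.
\item A corrupt community may have any number of faulty members, varying over time, and they may mint any amounts.
\end{itemize}
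We write $Z$ for the set of faulty agents and corrupt communities. An honest agent is \emph{sheltered} if all its communities are clean.
\end{definition}

Communities without honest members play no role, so we assume $n_i\ge1$. Faulty agents may collude and may adapt their minting and trading to everything that has happened so far. Honest agents need not know $Z$.

\subsection{Preferences and Exchange Rates}

Fix constants $0<\alpha\le1\le\beta$. Every honest agent $v$ has a fixed utility $U_v$ over its diluted portfolios, of the following kind.

\begin{definition}[Regular Preferences]
A utility $U:\mathbb R_{>0}^I\to\mathbb R$ is \emph{regular} if it is nondecreasing and twice continuously differentiable, satisfies $U(sx)=U(x)+\log s$ for $s>0$, and satisfies
\[
\alpha\sum_i (h_i/x_i)^2\ \le\ -h^{\mathsf T}\nabla^2U(x)h\ \le\ \beta\sum_i (h_i/x_i)^2\qquad\text{for all }x,h.
\]
Its \emph{portfolio shares} at $x$ are $a_i(x)=x_i\,\partial_iU(x)$.
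\end{definition}

The Cobb--Douglas utility $\sum_i a_i\log x_i$, with $a_i\ge\alpha$ and $\sum_ia_i=1$, is regular with $\beta=1$. Every CES utility becomes regular when mixed with a small Cobb--Douglas term: for $\omega_i>0$, $0\ne\kappa\le1$ and $\alpha|I|\le1$, the function
\[
\frac{1-\alpha|I|}{\kappa}\log\sum_i\omega_ix_i^\kappa+\alpha\sum_i\log x_i
\]
is regular with $\beta=\max\{1,1-\kappa\}$.

\begin{observation}\label{ob:reg}
Let $U$ be regular.
\begin{enumerate}
\item[(a)] $\sum_ia_i(x)=1$ and $a_i(x)\ge\alpha$. In particular, $|I|\le1/\alpha$.
\item[(b)] If $z_i=x_i'/x_i$, then $U(x')-U(x)\le\sum_i\big[a_i(x)(z_i-1)-\alpha(\sqrt{z_i}-1)^2\big]$.
\item[(c)] As a function of $(\log x_i)_i$, the utility has gradient $a(x)$, and this gradient is $\beta$-Lipschitz in the Euclidean norm.
\end{enumerate}
\end{observation}

\begin{proof}
For (a), differentiate $U(sx)$ at $s=1$ to get the sum. Then integrate $-\partial_{ii}U\ge\alpha/x_i^2$ from $x_i$ to infinity and use $\partial_iU\ge0$. For (b), apply the tangent inequality to the concave function $U-\alpha\sum_i\log x_i$, and use $z-1-\log z\ge(\sqrt z-1)^2$. For (c), the Hessian in logarithmic coordinates is $\mathrm{diag}(a)+(x_ix_j\partial_{ij}U)_{ij}$, whose eigenvalues lie in $[-\beta,1]$.
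\end{proof}

We write $a_{vi}(t)$ for the shares of $v$ at $x_v(t)$.

\begin{definition}[Exchange Rates]
Time $t$ is an \emph{equilibrium time} if there are coin prices $q_i(t)>0$ at which every honest agent holds its best portfolio among those of the same value. Equivalently, with $w_v(t)=\sum_iq_i(t)b_{vi}(t)$,
\begin{equation}\label{eq:equil}
q_i(t)\,b_{vi}(t)=a_{vi}(t)\,w_v(t)\qquad(v\in H,\ i\in I(v)).
\end{equation}
A history is \emph{efficient} if it has infinitely many equilibrium times. At other times we retain the prices of the latest equilibrium. The \emph{exchange rates} are $\EX_{ij}(t)=q_i(t)/q_j(t)$.
\end{definition}

These are the preference-based rates of~\cite{sst}, except that faulty agents need not optimize anything. If several price vectors satisfy~\eqref{eq:equil}, any of them may be chosen.

\subsection{Justice and Payments}

\begin{definition}[Grants and Justice]
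The \emph{grant} of agent $v$ is the present value of its balance minus its net cash flow:
\[
J_v(t)=\sum_iq_i(t)\Big(b_{vi}(1)+\sum_{s<t}m_{vi}(s)\Big).
\]
A history with a finite set $V$ of agents is \emph{asymptotically just}~\cite{sst} if $J_v(t)/\sum_iq_i(t)c_i(t)\to1/|V|$ for every $v$.
\end{definition}

The grants sum to $\sum_iq_ic_i$, so justice means that $J_u/J_v\to1$ for all pairs. This pairwise form remains meaningful in the presence of sybils. We measure the distance of a ratio from $1$ by
\[
\dev{s}=\min\{1,|\log s|\}.
\]
Note that $\dev{1/s}=\dev s$, that $\dev{ss'}\le\dev s+\dev{s'}$, and that $\dev s\le3|\sqrt s-1|\le3|s-1|$.

Some restriction on payments is necessary. If two communities have a single common member, then unrestricted payments can give that member any portfolio, and so produce any exchange rate, whatever is minted.

\begin{definition}[Deficit]
Let $\ell_v(t)=U_v(\tilde x_v(t))-U_v(x_v(t+1))$ be the loss of $v$ in the trade phase of step $t$; it may be negative. Agent $v$ has \emph{deficit at most} $\varepsilon_v\in[0,\infty)$ if, almost surely,
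\[
\limsup_t\ \frac1t\sum_{s\le t}s\,\ell_v(s)\le\varepsilon_v .
\]
A history is \emph{balanced} if every sheltered agent has deficit at most $0$.
\end{definition}

Voluntary currency exchange, on competitive or any other terms, has $\ell_v\le0$ and is therefore balanced. Payments for goods are also allowed. An agent worth about $t$ coins who pays one coin loses about $1/t$, so $\varepsilon_v$ can be read as average net spending per step.

\subsection{The Membership Graph}

\begin{definition}[Resistance]
The \emph{membership graph} $G$ is the finite bipartite graph on the communities, the honest agents and the faulty members of clean communities. It has an edge $vi$ whenever $v\in V^i$ and at least one of $v,i$ is outside $Z$. The \emph{energy} of a function $g$ on its nodes is $\En(g)=\sum_{vi\in G}(g_v-g_i)^2$. For a node $i$ and a set $B\not\ni i$, the \emph{effective resistance} $R(i,B)\in(0,\infty]$ is given by
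\[
1/R(i,B)=\min\{\En(g):\ g_i=1,\ g=0\text{ on }B\}.
\]
\end{definition}

A minimizer can be taken with values in $[0,1]$. For distinct nodes $i,j$ in the same component, the definition gives
\begin{equation}\label{eq:dirichlet}
(g_i-g_j)^2\le R(i,j)\,\En(g)\qquad\text{for every }g.
\end{equation}

\begin{definition}[Cutoff]
A \emph{cutoff} is a function $\eta$ from the nodes of $G$ to $[0,1]$ that vanishes on $Z$ and satisfies $\eta_v=\min_{i\in I(v)}\eta_i$ for $v\in H$.
\end{definition}

If $\eta_v>0$, then $v$ is sheltered. From now on, $\sum_{v,i}$ runs over $v\in H$ and $i\in I(v)$. With $d_{vi}=\eta_i-\eta_v\ge0$, we have
\begin{equation}\label{eq:energy}
\En(\eta)=\sum_{v,i}d_{vi}^2+\sum_{i\text{ clean}}f_i\eta_i^2 .
\end{equation}

\begin{observation}\label{ob:cutoff}
For every clean community $i$ there is a cutoff $\eta$ with $\eta_i=1$ and $\En(\eta)\le 2/(\alpha R(i,Z))$.
\end{observation}

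\begin{proof}
Take a $[0,1]$-valued minimizer $g$ for $R(i,Z)$, and replace its value at each honest $v$ by $\min_{l\in I(v)}g_l$. Each of the at most $1/\alpha$ edges at $v$ now contributes at most $2\sum_{l\in I(v)}(g_l-g_v)^2$.
\end{proof}

\section{Portfolio Minting}\label{sec:rule}

\begin{definition}[Portfolio Minting]
Let $\mathcal F_t$ record everything that happens before step $t$. A history employs \emph{portfolio minting} if every honest agent satisfies
\[
\sum_{i\in I(v)}m_{vi}(t)=1\qquad\text{and}\qquad\mathbb E[m_{vi}(t)\mid\mathcal F_t]=a_{vi}(t).
\]
\end{definition}

This is a joint egalitarian minting regime in the sense of~\cite{sst}. An agent may mint one whole coin of a random currency, or it may \emph{split} its coin by taking $m_{vi}=a_{vi}$. At equilibrium times, \eqref{eq:equil} shows that $a_{vi}$ is the fraction of the agent's wealth held in currency $i$, so it can be read from balances and rates. At other times it is the same fraction at the agent's own marginal valuations.

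Throughout, $K$ denotes a constant that depends only on $\alpha$ and $\beta$ and may change from line to line. Terms written $O(\cdot)$ and $o(\cdot)$ in the proofs refer to $t\to\infty$, and may depend on the network, the cutoff and the realized history.

\subsection{The Just Allocation}

Let $x^*$ maximize $\sum_{v\in H}U_v(x_v)$ subject to $\sum_{v\in H^i}x_{vi}=1$ for all $i$. By Observation~\ref{ob:reg}(a), the objective tends to $-\infty$ as any coordinate tends to $0$. It is also strictly concave, so $x^*$ exists, is positive and is unique. Write $a^*_{vi}$ for the shares at $x^*$. The Lagrange conditions say that $a^*_{vi}/x^*_{vi}$ does not depend on $v$, and hence
\begin{equation}\label{eq:star}
x^*_{vi}=a^*_{vi}/p^*_i,\qquad p^*_i=\sum_{v\in H^i}a^*_{vi}\in[\alpha n_i,n_i].
\end{equation}
Thus $x^*$ is the competitive equilibrium from equal incomes among the honest agents, with all faulty agents removed.

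\subsection{A Local Potential}

The adversary can destroy welfare in its own vicinity, so total welfare cannot serve as a potential. Instead we fix a cutoff $\eta$ and use
\[
\Psi(x)=\sum_{v\in H}\eta_v^2\big(U_v(x_v^*)-U_v(x_v)\big).
\]
Here $x$ is any positive allocation to the honest agents for which $\bar x_i=1-\sum_{v\in H^i}x_{vi}$ is nonnegative for all $i$. Let $a_{vi}$ be the shares at $x$, and put
\begin{gather*}
D_i=\sum_{v\in H^i}a_{vi},\qquad r_{vi}=\frac{a_{vi}}{D_ix_{vi}},\\
P_i=\eta_i^2D_i\bar x_i+\sum_{v\in H^i}a_{vi}\Big(\eta_v\sqrt{r_{vi}}-\frac{\eta_i}{\sqrt{r_{vi}}}\Big)^2\ \ge0 .
\end{gather*}
The ratio $r_{vi}$ compares the part of $v$ in the honest minting of currency $i$ with its part in the existing coins.

The next lemma has three parts. The first will show that minting lowers $\Psi$ at a rate governed by the $P_i$. The second shows that this rate controls $\Psi$, and the third that $\Psi$ controls the distance from $x^*$. Each holds up to an error proportional to the energy of the cutoff, however unequal $x$ is.

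\begin{lemma}\label{lem:static}
For every cutoff $\eta$ and every such $x$:
\begin{enumerate}
\item[(i)] $\sum_{v\in H^i}\eta_v^2a_{vi}(r_{vi}-1)=P_i-\sum_{v\in H^i}a_{vi}d_{vi}^2$ for every $i$;
\item[(ii)] $\Psi(x)\le18\alpha^{-6}\sum_iP_i+27\alpha^{-5}\En(\eta)$;
\item[(iii)] $\Psi(x)\ge\frac\alpha2\sum_{v,i}\eta_v^2\big(\sqrt{x_{vi}/x^*_{vi}}-1\big)^2-\frac9\alpha\En(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the subscript $vi$ from $a$, $a^*$, $r$, $d$ and the ratios defined below.

(i) We have $D_i\bar x_i=\sum_{v\in H^i}a(1-1/r)$. Now multiply the identity
\[
\eta_i^2(1-1/r)+\big(\eta_v\sqrt r-\eta_i/\sqrt r\big)^2-(\eta_i-\eta_v)^2=\eta_v^2(r-1)
\]
by $a$ and sum over $v\in H^i$.

(ii) Put $z=x^*_{vi}/x_{vi}$ and $h=(\sqrt z-1)^2$. Then $\sum_{v\in H^i}(a/r)(z-1)=D_i\bar x_i$. Together with Observation~\ref{ob:reg}(b) at $x$, this gives
\begin{equation}\label{eq:T}
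\Psi(x)\le\sum_i\eta_i^2D_i\bar x_i+\sum_{v,i}T_{vi},\qquad T_{vi}=a\Big(\eta_v^2-\frac{\eta_i^2}r\Big)(z-1)-\alpha\eta_v^2h .
\end{equation}
Fix $v$ and $i$, and set
\[
B=\frac{\eta_v(r-1)}{\sqrt r},\qquad W=\frac d{\sqrt r},\qquad A=B-W=\eta_v\sqrt r-\frac{\eta_i}{\sqrt r}.
\]
If $r\le1$, then $B\le0\le W$, so $B^2+W^2\le A^2$. If $r\ge1$, then $W\le d$ and $B^2\le2A^2+2d^2$. In both cases,
\begin{equation}\label{eq:BW}
B^2+W^2\le2A^2+3d^2 .
\end{equation}

By~\eqref{eq:star}, $r/z=(a/a^*)(p_i^*/D_i)\in[\alpha^2,\alpha^{-2}]$. We claim that
\begin{equation}\label{eq:zr}
\eta_v^2(z-1)^2/r\le6\alpha^{-4}(\eta_v^2h+B^2).
\end{equation}
If $z\le\alpha^2/2$, then $r\le1/2$, and the left side is at most $\eta_v^2/r\le4B^2$. Otherwise, $(z-1)^2/r\le\alpha^{-2}h(1+z^{-1/2})^2\le6\alpha^{-4}h$. This proves the claim.

Finally, $\eta_v^2-\eta_i^2/r=\eta_v(B-2W)/\sqrt r-W^2$. Using $a\le1$, $z>0$, \eqref{eq:zr} and the inequality of arithmetic and geometric means, we get
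\begin{align*}
T_{vi}&\le|B-2W|\sqrt{6\alpha^{-4}(\eta_v^2h+B^2)}+W^2-\alpha\eta_v^2h\\
&\le\tfrac32\alpha^{-5}(B-2W)^2+\alpha B^2+W^2\ \le\ 9\alpha^{-5}(B^2+W^2).
\end{align*}
By~\eqref{eq:BW} and $a\ge\alpha$, this is at most $18\alpha^{-6}aA^2+27\alpha^{-5}d^2$. Substituting into~\eqref{eq:T} proves (ii).

(iii) Put $y=x_{vi}/x^*_{vi}$. By~\eqref{eq:star}, $\sum_{v\in H^i}a^*(y-1)=-p_i^*\bar x_i\le0$. Together with Observation~\ref{ob:reg}(b) at $x^*$, this gives
\[
\Psi(x)\ge\sum_{v,i}\big[\alpha\eta_v^2(\sqrt y-1)^2+(\eta_i^2-\eta_v^2)a^*(y-1)\big].
\]
The second term is negative only if $y<1$. In that case its absolute value is at most
\[
(2\eta_vd+d^2)(1-y)\le4\eta_vd(1-\sqrt y)+d^2\le\tfrac\alpha2\eta_v^2(1-\sqrt y)^2+\tfrac9\alpha d^2 .\qedhere
\]
\end{proof}

\subsection{The Dynamics}

We need an elementary fact about recursions.

\begin{lemma}\label{lem:rec}
Let $0<\gamma\le1$. Suppose that $X_{t+1}\le(1-\gamma/t)X_t+e_t/t$ for all large $t$, and that $\limsup_t\frac1t\sum_{s\le t}e_s\le c$. Then $\limsup_tX_t\le c/\gamma$.
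\end{lemma}

\begin{proof}
Subtracting $c/\gamma$ from $X_t$ and $c$ from $e_t$, we may assume $c=0$. Let $\bar e_t=\frac1{t-1}\sum_{s<t}e_s$ and $Y_t=X_t-\bar e_t$. Then $Y_{t+1}\le(1-\gamma/t)Y_t+(1-\gamma)\bar e_t/t$. Given $\delta>0$, eventually $\bar e_t\le\delta$, and so $Y_{t+1}-\delta/\gamma\le(1-\gamma/t)(Y_t-\delta/\gamma)$. Since $\sum_t\gamma/t$ diverges, $\limsup_t X_t\le\delta/\gamma+\delta$.
\end{proof}

For an honest agent, let $\sigma_v(t)=\max_{i,j\in I(v)}\dev{\EX_{ij}(t)}$ be the \emph{spread} of the rates among its own currencies.

\begin{proposition}[Local Estimate]\label{prop:local}
Consider a history with regular preferences and portfolio minting, in which each sheltered agent $v$ has deficit at most $\varepsilon_v$. Let $\eta$ be a cutoff, and put $\Lambda=\En(\eta)+\sum_{v}\eta_v^2\varepsilon_v$, the sum being over sheltered agents. Then, almost surely,
\begin{equation}\label{eq:local}
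\limsup_t\ \sum_{v,i}\eta_v^2\left(\dev{\frac{x_{vi}(t)}{x^*_{vi}}}^2+\dev{\frac{b_{vi}(t)}{t\,a_{vi}(t)}}^2\right)\le K\Lambda .
\end{equation}
If the history is also efficient, then, almost surely,
\begin{equation}\label{eq:spread}
\limsup_t\ \sum_{v\in H}\eta_v^2\,\sigma_v(t)^2\le K\Lambda .
\end{equation}
\end{proposition}

\begin{proof}
Write $\Psi_t=\Psi(x(t))$ and $M_i(t)=\sum_{v\in H^i}m_{vi}(t)$. We often omit the argument $t$.

\emph{Step 1: crude bounds.} The strong law for bounded martingale differences gives $\sum_{s<t}(M_i(s)-D_i(s))=o(t)$ almost surely. Hence, for clean $i$,
\begin{equation}\label{eq:vol}
-o(t)\le c_i(t)-\sum_{s<t}D_i(s)\le f_it+o(t).
\end{equation}
Since $\alpha n_i\le D_i\le n_i$ and $f_i\le n_i$, for all large $t$ we have $\alpha n_it/2\le c_i\le3n_it$. Therefore
\begin{equation}\label{eq:pi}
\pi_i:=tD_i/c_i\in[\alpha/3,\ 2/\alpha].
\end{equation}

A sheltered agent $v$ loses at most $\sum_{i\in I(v)}\log(c_i(t+1)/c_i(t))$ in utility during the minting phase of step $t$. These losses telescope to $O(\log t)$. Summation by parts in the definition of the deficit shows that $\sum_{s\le t}\ell_v(s)\le O(\log t)$ as well. Hence
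\begin{equation}\label{eq:crude}
-U_v(x_v(t))\le O(\log t)\ \text{ for sheltered }v,\qquad\text{and so}\qquad\Psi_t\le O(\log t).
\end{equation}

\emph{Step 2: the effect of one step.} Let $v$ be sheltered. Its balances may be very small, so we cap its relative gain from a new coin by setting $\tau_{vi}=\min\{1/b_{vi},t^{-3/4}\}$. Then
\[
\log\frac{\tilde x_{vi}}{x_{vi}}\ \ge\ m_{vi}\tau_{vi}-\frac{M_i+f_i}{c_i}-t^{-3/2},
\]
and the right side is $O(t^{-3/4})$ in absolute value. By monotonicity of $U_v$ and Observation~\ref{ob:reg}(c),
\[
U_v(\tilde x_v)-U_v(x_v)\ge\sum_ia_{vi}\Big(m_{vi}\tau_{vi}-\frac{M_i+f_i}{c_i}\Big)-O(t^{-3/2}).
\]
Multiply by $\eta_v^2$, sum over sheltered agents, and separate the conditional expectation. This gives
\begin{equation}\label{eq:step}
\Psi_{t+1}\le\Psi_t-\frac{\Gamma_t}t+\xi_t+\sum_v\eta_v^2\ell_v(t)+O(t^{-3/2}),
\end{equation}
where, summing only over terms with $\eta_v>0$,
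\begin{align*}
\Gamma_t&=t\sum_{v,i}\eta_v^2a_{vi}\Big(a_{vi}\tau_{vi}-\frac{D_i+f_i}{c_i}\Big),\\
\xi_t&=\sum_{v,i}\eta_v^2a_{vi}\Big((a_{vi}-m_{vi})\tau_{vi}+\frac{M_i-D_i}{c_i}\Big).
\end{align*}
The $\xi_t$ are bounded martingale differences, and their conditional variances are almost surely $O(t^{-3/2})$. A square-integrable martingale converges almost surely on the event that its conditional variances are summable~\cite{hh}. Thus $\sum_t\xi_t$ converges, and Kronecker's lemma gives $\frac1t\sum_{s\le t}s\xi_s\to0$.

\emph{Step 3: contraction.} Put $\gamma=\alpha^7/54$. We claim that for all large $t$,
\begin{equation}\label{eq:drift}
\Gamma_t\ge\gamma\Psi_t-3\En(\eta)/\alpha .
\end{equation}
Suppose first that $\tau_{vi}=t^{-3/4}$ for some pair with $\eta_v>0$. Then $\Gamma_t\ge\eta_v^2\alpha^2t^{1/4}-O(1)$, and the claim follows from~\eqref{eq:crude}. Otherwise, $ta_{vi}\tau_{vi}=\pi_ir_{vi}$ whenever $\eta_v>0$. Using $\eta_v\le\eta_i$, and then Lemma~\ref{lem:static}(i), \eqref{eq:energy} and~\eqref{eq:pi}, we obtain
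\[
\Gamma_t\ge\sum_{i\text{ clean}}\pi_i\Big(\sum_{v\in H^i}\eta_v^2a_{vi}(r_{vi}-1)-f_i\eta_i^2\Big)\ge\frac\alpha3\sum_iP_i-\frac2\alpha\En(\eta).
\]
Here we used that $P_i=0$ for corrupt $i$. Lemma~\ref{lem:static}(ii) now gives~\eqref{eq:drift}.

By~\eqref{eq:step}, \eqref{eq:drift} and Lemma~\ref{lem:rec}, $\limsup_t\Psi_t\le K\Lambda$. Lemma~\ref{lem:static}(iii) then yields
\begin{equation}\label{eq:Delta}
\limsup_t\Delta_t\le K\Lambda,\qquad\text{where }\Delta_t=\sum_{v,i}\eta_v^2\dev{x_{vi}(t)/x^*_{vi}}^2 .
\end{equation}

\emph{Step 4: from diluted portfolios to coins.} By~\eqref{eq:star},
\begin{equation}\label{eq:factor}
\frac{b_{vi}}{t\,a_{vi}}=\frac{x_{vi}}{x^*_{vi}}\cdot\frac{a^*_{vi}}{a_{vi}}\cdot\frac{c_i}{t\,p_i^*}.
\end{equation}
The first factor is controlled by~\eqref{eq:Delta}. For the second, we have
\begin{equation}\label{eq:shares}
\sum_i(a_{vi}-a^*_{vi})^2\le2\beta^2\sum_i\dev{x_{vi}/x^*_{vi}}^2 .
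\end{equation}
Indeed, if no logarithm on the right is truncated, this follows from Observation~\ref{ob:reg}(c), and otherwise it holds because the left side is at most $2$. Since $\dev{a^*_{vi}/a_{vi}}\le|a_{vi}-a^*_{vi}|/\alpha$, we get $\sum_{v,i}\eta_v^2\dev{a^*_{vi}/a_{vi}}^2\le K\Delta_t$.

For the third factor, let $i$ be clean. By~\eqref{eq:vol},
\[
\Big|\frac{c_i}t-p_i^*\Big|\le\frac1t\sum_{s<t}\sum_{v\in H^i}|a_{vi}(s)-a^*_{vi}|+f_i+o(1).
\]
The Cauchy--Schwarz inequality, with $p_i^*\ge\alpha n_i$ and $f_i\le n_i$, gives
\[
n_i\dev{\frac{c_i}{tp_i^*}}^2\le K\Big(\frac1t\sum_{s<t}\sum_{v\in H^i}(a_{vi}(s)-a^*_{vi})^2+f_i\Big)+o(1).
\]
Multiply by $\eta_i^2$ and sum over clean $i$. Using $\eta_v^2\le\eta_i^2\le2\eta_v^2+2d_{vi}^2$ and~\eqref{eq:shares}, we find
\[
\sum_{v,i}\eta_v^2\dev{\frac{c_i}{tp_i^*}}^2\le K\Big(\frac1t\sum_{s<t}\Delta_s+\En(\eta)\Big)+o(1).
\]
By~\eqref{eq:Delta}, the upper limit of the right side is at most $K\Lambda$. Together with~\eqref{eq:factor}, this proves~\eqref{eq:local}.

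At an equilibrium time, $b_{vi}/(ta_{vi})=w_v/(tq_i)$ by~\eqref{eq:equil}. Hence $\sigma_v^2\le2\sum_i\dev{b_{vi}/(ta_{vi})}^2$. Prices are constant between equilibrium times, so~\eqref{eq:spread} follows.
\end{proof}

\begin{remark}\label{rem:eventual}
All the assumptions need only hold from some fixed time $t_0$ onward. One conditions on $\mathcal F_{t_0}$ and starts the sums there. The same applies to the results below.
\end{remark}

\section{Justice via Portfolio Minting}\label{sec:justice}

\subsection{A Resistance Bound}

For a clean community $i$ and another community $j$ in the same component of $G$, put
\[
\rho(i,j)=\frac{R(i,j)}{R(i,Z)}.
\]
This ratio is $0$ if the component does not meet $Z$.

\begin{theorem}\label{thm:main}
Consider a history that employs portfolio minting. Assume:
\begin{itemize}
\item the honest agents have regular preferences;
\item the history is balanced;
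\item the history is efficient.
\end{itemize}
There is a constant $K=K(\alpha,\beta)$ such that the following holds almost surely, whatever the adversary does within these assumptions. For every clean community $i$ and every other community $j$ in its component,
\[
\limsup_t\ \dev{\EX_{ij}(t)}\le K\sqrt{\rho(i,j)} .
\]
Moreover, setting $\rho(i,i)=0$, for every sheltered agent $u$ and every honest agent $v$ in its component,
\[
\limsup_t\ \dev{J_u(t)/J_v(t)}\le K\max_{i\in I(u),\,j\in I(v)}\sqrt{\rho(i,j)} .
\]
\end{theorem}

The idea is to turn the exchange rates into a function on $G$. Proposition~\ref{prop:local} bounds its energy by a multiple of $1/R(i,Z)$. A function of small energy cannot vary much between two nodes that are joined by a small resistance.

\begin{proof}
Let $\eta$ be the cutoff of Observation~\ref{ob:cutoff} for $i$. At time $t$, put $\varphi_l=1-\dev{\EX_{il}(t)}$ for each community $l$. Put $\varphi_v=\min_{l\in I(v)}\varphi_l$ for honest $v$, and $\varphi_v=0$ for faulty $v$. Let $g=\eta\varphi$.

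On an edge $vl$ with $v$ honest,
\[
|g_l-g_v|=|d_{vl}\varphi_l+\eta_v(\varphi_l-\varphi_v)|\le d_{vl}+\eta_v\sigma_v .
\]
On an edge with $v$ faulty, $|g_l-g_v|\le\eta_l$. Hence $\En(g)\le2\En(\eta)+\frac2\alpha\sum_v\eta_v^2\sigma_v^2$, and~\eqref{eq:spread} gives
\begin{equation}\label{eq:g}
\limsup_t\En(g)\le K/R(i,Z).
\end{equation}
Now $g_i=1$ and $g_j\le1-\dev{\EX_{ij}}$. By~\eqref{eq:dirichlet}, $\dev{\EX_{ij}}^2\le R(i,j)\En(g)$, which proves the first claim.

The grant of an honest agent $v$ is the value of $t+O(1)$ coins of its own currencies. Thus
\begin{equation}\label{eq:grant}
(1-o(1))\min_{l\in I(v)}q_l\ \le\ J_v/t\ \le\ (1+o(1))\max_{l\in I(v)}q_l ,
\end{equation}
and the second claim follows from the first.
\end{proof}

Let $\partial Z$ be the set of \emph{attack edges}, that is, edges of $G$ with an endpoint in $Z$. Then $R(i,Z)\ge1/|\partial Z|$. For instance, two clean communities with $N$ common honest members have $R(i,j)\le2/N$. Their rate therefore deviates from par by at most $K\sqrt{2|\partial Z|/N}$, regardless of the rest of the network.

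\subsection{Justice, Sybil Resilience and Growth}

\begin{corollary}[Sybil-Free Networks]\label{cor:free}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $Z$ is empty and $G$ is connected. Then, almost surely, all exchange rates tend to $1$, the history is asymptotically just, and $x(t)\to x^*$.
\end{corollary}

\begin{proof}
Here $\rho\equiv0$. For the last claim, apply~\eqref{eq:local} with $\eta\equiv1$.
\end{proof}

\begin{remark}
For two communities, the limiting marginal rate of substitution is then $p_1^*/p_2^*$. By~\eqref{eq:star}, $|V^1\setminus V^2|\le p_1^*\le|V^1|$, and likewise for $p_2^*$. So the overlap inequality assumed in~\cite{sst} is, in our setting, a consequence of the dynamics.
\end{remark}

The next result bounds the total injustice among honest agents, and it allows deficits. We say that the honest part of the network has \emph{spectral gap at least} $\lambda>0$ if every function $g$ on $G-Z$ satisfies
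\[
\lambda\sum_{v\in H}(g_v-\bar g)^2\le\sum_{vi\in G-Z}(g_v-g_i)^2,
\]
where $\bar g$ is the mean of $g$ over $H$.

\begin{corollary}[Expanders]\label{cor:expander}
Consider an efficient history with regular preferences and portfolio minting, in which each sheltered agent $v$ has deficit at most $\varepsilon_v$. Suppose the honest part has spectral gap at least $\lambda$, and let $J(t)$ be a median of the honest grants. Then, almost surely,
\[
\limsup_t\ \sum_{v\in H}\dev{J_v(t)/J(t)}^2\le\frac K\lambda\Big(|\partial Z|+\sum_{v\text{ sheltered}}\varepsilon_v\Big).
\]
\end{corollary}

\begin{proof}
The cutoff that equals $1$ on all clean communities has energy at most $|\partial Z|/\alpha$. It equals $1$ on sheltered agents, and at most $|\partial Z|$ honest agents are not sheltered. By~\eqref{eq:spread}, $\limsup_t\sum_{v\in H}\sigma_v^2\le K(|\partial Z|+\sum_v\varepsilon_v)$.

Let $g_v=\log(J_v/J)$ for honest $v$ and $g_l=\log(tq_l/J)$ for clean $l$, both clipped to $[-1,1]$. By~\eqref{eq:grant}, $|g_v-g_l|\le2\sigma_v+o(1)$ on every edge of $G-Z$. Zero is a median of $g$ on $H$, and a median is within one standard deviation of the mean. Hence
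\[
\sum_{v\in H}g_v^2\le2\sum_{v\in H}(g_v-\bar g)^2\le\frac8{\alpha\lambda}\sum_{v\in H}\sigma_v^2+o(1).\qedhere
\]
\end{proof}

We turn to growth. Let agents, communities and memberships be added forever, on a fixed schedule and with finitely many present at each time. Suppose the limiting membership graph $G_\infty$ is connected and locally finite. It is \emph{recurrent} if, for each node $i$, there are finitely supported functions of arbitrarily small energy that equal $1$ at $i$. This is equivalent to recurrence of the simple random walk~\cite{lp}.

\begin{corollary}[Unbounded Growth]\label{cor:growth}
Suppose that every agent, once its memberships are final, is honest, has regular preferences with common constants $\alpha,\beta$, uses portfolio minting and has deficit at most $0$. Suppose that the history is efficient and $G_\infty$ is recurrent. Then, almost surely, $\EX_{ij}(t)\to1$ for all communities $i,j$, and $J_u(t)/J_v(t)\to1$ for all agents $u,v$.
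\end{corollary}

\begin{proof}
Fix a path from $i$ to $j$, and let $S$ be a finite set of communities containing those on the path. After some time $t_0$, the members of these communities and all their memberships are final. Regard the communities in $S$ as clean and their members as honest, and place everything else in $Z$. Theorem~\ref{thm:main} applies by Remark~\ref{rem:eventual}.

Let $S$ increase along a sequence that exhausts the communities. Then $R(i,j)$ is at most the length of the path, while recurrence gives $R(i,Z)\to\infty$. Since $K$ does not depend on $S$, we get $\EX_{ij}\to1$. The claim on grants follows from~\eqref{eq:grant}.
\end{proof}

\subsection{The Sharp Bound for Cobb--Douglas Preferences}

\begin{theorem}\label{thm:cd}
Under the assumptions of Theorem~\ref{thm:main}, suppose that every honest agent has a Cobb--Douglas utility $U_v(x)=\sum_ia_{vi}\log x_i$. Then both conclusions hold with $\rho(i,j)$ in place of $\sqrt{\rho(i,j)}$.
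\end{theorem}

For these preferences, logarithmic prices satisfy a maximum principle. We combine it with~\eqref{eq:g}, which says that the currencies far from par with $i$ are electrically almost as remote as $Z$.

\begin{proof}
We work in the component of $i$. The shares $a_{vl}$ and their sums $D_l$ are now constant.

\emph{Step 1: an individual guarantee.} For a sheltered agent $v$, let $X_t=\sum_la_{vl}\log(ta_{vl}/b_{vl}(t))$. By~\eqref{eq:crude}, $X_t\le O(\log t)$. Trade leaves volumes unchanged, so it changes $X_t$ by exactly $\ell_v(t)$. With $\tau$ as before,
\[
X_{t+1}\le X_t+\frac1t-\sum_la_{vl}^2\tau_{vl}+\xi_t'+\ell_v(t)+t^{-3/2},
\]
where $\xi'_t=\sum_la_{vl}(a_{vl}-m_{vl})\tau_{vl}$, and $\sum_t\xi_t'$ converges almost surely.

For large $t$ we have $t\sum_la_{vl}^2\tau_{vl}\ge1+X_t$. If no cap is active, this follows from $s\ge1+\log s$. If a cap is active, the left side is at least $\alpha^2t^{1/4}$. Lemma~\ref{lem:rec} with $\gamma=1$ gives $\limsup_tX_t\le0$. By~\eqref{eq:equil}, at equilibrium times this reads
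\begin{equation}\label{eq:geo}
\log(w_v/t)\ge\sum_la_{vl}\log q_l-o(1).
\end{equation}
From now on $t$ is an equilibrium time. For clean $l$, \eqref{eq:equil} and~\eqref{eq:vol} give $\sum_{v\in H^l}a_{vl}w_v/q_l\le c_l\le(D_l+f_l+o(1))t$. That is,
\begin{equation}\label{eq:clear}
\sum_{v\in H^l}a_{vl}\Big(\frac{w_v}{tq_l}-1\Big)-f_l\le o(1).
\end{equation}

\emph{Step 2: an almost subharmonic function.} Give the edge $vl$ conductance $a_{vl}$ if $v$ is honest, and $1$ otherwise. The resulting Dirichlet form $\En'$ satisfies $\alpha\En\le\En'\le\En$. Let $L=2/\alpha$. Define $\psi=L$ on $Z$, let $\psi_l$ be $\log(q_i/q_l)$ clipped to $[0,L]$ for clean $l$, and let $\psi_v=\sum_la_{vl}\psi_l$ for honest $v$. Thus $\psi$ is harmonic at honest agents. Let $B$ consist of $Z$ and the clean communities with $\psi_l\ge1$. We claim that every clean $l\notin B$ satisfies
\begin{equation}\label{eq:sub}
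\sum_{v\in H^l}a_{vl}(\psi_l-\psi_v)+f_l(\psi_l-L)\le o(1).
\end{equation}

This is clear if $\psi_l=0$, so suppose $\psi_l=\log(q_i/q_l)\in(0,1)$. Then $\psi_l-L\le-1$. By~\eqref{eq:clear}, it suffices to show that $\psi_l-\psi_v\le w_v/(tq_l)-1+o(1)$ for $v\in H^l$. If $\psi=L$ at some community of $v$, then $\psi_v\ge2$, so $\psi_l-\psi_v\le-1$. Otherwise $v$ is sheltered, and $\psi_{l'}\ge\log(q_i/q_{l'})$ for all $l'\in I(v)$. Then~\eqref{eq:geo} gives
\[
\frac{w_v}{tq_l}-1\ge\log\frac{w_v}{tq_l}\ge\sum_{l'}a_{vl'}\log\frac{q_{l'}}{q_l}-o(1)\ge\psi_l-\psi_v-o(1).
\]
This proves~\eqref{eq:sub}.

\emph{Step 3: comparison.} Let $h$ equal $0$ at $i$, equal $1$ on $B$, and be harmonic for these conductances elsewhere. We have $\psi\le Lh$ on $B\cup\{i\}$. The graph is fixed and there are finitely many possible sets $B$, so~\eqref{eq:sub} and the maximum principle give $\psi_j\le Lh_j+o(1)$.

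To bound $h_j$, let $h^-=\min\{h,h_j\}$. Comparing edge by edge gives $\En'(h^-)\le\En'(h^-,h)$. The function $h^--h_jh$ vanishes on $B\cup\{i\}$, so harmonicity gives $\En'(h^-,h)=h_j\En'(h)$. Applying~\eqref{eq:dirichlet} to $h^-$, we get $h_j^2\le\alpha^{-1}R(i,j)\,h_j\En'(h)$.

The function $g$ in~\eqref{eq:g} equals $1$ at $i$ and vanishes on $B$. Hence $\En'(h)\le\En'(1-g)\le\En(g)$, and we conclude that
\begin{equation}\label{eq:oneside}
\limsup_t\psi_j\le K\rho(i,j).
\end{equation}

We may assume $\rho(i,j)\le1/2$, since otherwise the bound is trivial for $K\ge2$. Then $j$ is clean. The triangle inequality for effective resistance~\cite{lp}, applied with $Z$ contracted to a point, gives $R(j,Z)\ge R(i,Z)-R(i,j)$. Therefore $\rho(j,i)\le2\rho(i,j)$. Applying~\eqref{eq:oneside} to both $(i,j)$ and $(j,i)$ bounds $\dev{\EX_{ij}}$. The claim on grants follows from~\eqref{eq:grant}.
\end{proof}

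\subsection{Examples}

In both examples the communities form a path whose two ends are corrupt, and the other communities have no faulty members. Every honest agent belongs to two consecutive communities and has the Cobb--Douglas utility with shares $(\frac12,\frac12)$. Prices are constant. In each step, an honest agent exchanges what it has minted, at these prices, for equal values of its two currencies. Its balance at time $t$ is $t$ times this increment. The histories are therefore balanced and always in equilibrium, and we need only check that the markets clear.

\begin{example}[Theorem~\ref{thm:cd} is tight]\label{ex:tight}
Take communities $1,\dots,2n+1$, with one honest agent in each consecutive pair, and prices $q_l=l$. The agents use portfolio minting with split coins. The agent in communities $l$ and $l+1$ mints value $l+\frac12$ per step. The demand for a clean currency $l$ is therefore
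\[
\frac{l-\frac12}{2l}+\frac{l+\frac12}{2l}=1
\]
coin per step, which equals its supply. At the ends, the adversary sells a quarter of a coin of currency $1$ and buys the same value of currency $2n+1$.

Let $i=n+1$ and $j=i+s$, where $1\le s\le n$. Then $R(i,Z)=n$ and $R(i,j)=2s$. At all times,
\[
\dev{\EX_{ij}}=\log\Big(1+\frac s{n+1}\Big)\ge\frac{\rho(i,j)}8 .
\]
In particular, sybils can affect the rates between communities that do not contain them.
\end{example}

\begin{example}[Myopic minting has no resistance bound]\label{ex:myopic}
Take communities $-n,\dots,n+1$ and an odd number $N\ge3$. Communities $0$ and $1$ share one honest agent, the \emph{bridge}. Every other consecutive pair shares $N$ honest agents. Let $q_l=1$ for $l\le0$ and $q_l=N$ for $l\ge1$.

The bridge and all agents to its left mint their right-hand currency. In each group to its right, $(N+1)/2$ agents mint their right-hand currency and $(N-1)/2$ mint their left-hand one. Every honest agent mints a most valued coin, so all are myopic in the sense of~\cite{sst}, where ties may be broken arbitrarily.

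The bridge acquires $N/2$ coins of currency $0$ and half a coin of currency $1$ per step. Every other honest agent acquires half a coin of each of its currencies. Supply and demand both equal $(N+1)/2$ for currency $1$, and both equal $N$ for every other clean currency. The adversary sells $N/2$ coins at the left end and buys half a coin, of the same value, at the right end.

Thus $\EX_{10}=N$ forever, and honest agents on the right receive $N$ times the grant of those on the left. Yet $R(0,1)=2$ and $R(0,Z)\ge n/N$, so $\rho(0,1)\le2N/n\to0$ as $n\to\infty$. Under portfolio minting, from the same initial balances, Theorem~\ref{thm:cd} gives $\limsup_t\dev{\EX_{10}}\le KN/n$.
\end{example}

\section{Outlook}\label{sec:outlook}

Under our assumptions, portfolio minting lets honest communities approach justice among themselves without identifying the fraudulent ones. What protects them is the number of independent membership paths that join them, compared with the paths that lead to the adversary. Corollary~\ref{cor:expander} expresses this through expansion and attack edges, the kind of quantities that admission rules for sybil-resilient growth~\cite{poupko} aim to control.

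Several questions remain.
\begin{itemize}
\item \textbf{The exponent:} For general regular preferences, the best exponent of $\rho$ lies between $1/2$ and $1$. We have determined it only for Cobb--Douglas preferences.

\item \textbf{Wider settings:} Our potential relies on homotheticity, and our bounds are asymptotic, with constants that we have not optimized. Non-homothetic preferences and finite-time guarantees are open.

\item \textbf{Incentives:} We treat portfolio minting as a protocol. Switching to the most valued coin raises an agent's income by at most the largest rate among its own currencies, which Theorem~\ref{thm:main} brings close to $1$ far from the adversary. We have not shown that the rule is an equilibrium for forward-looking agents.
\end{itemize}

\end{document}
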